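# Privacy of Decentralized Sparse Bayesian Learning: What the Hyperparameters Reveal, and When

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the CB-DSBL algorithm of Khanna and Murthy, $L$ nodes with $m$ measurements each recover jointly sparse vectors in $\mathbb R^n$ while exchanging only variance hyperparameters. We determine what these hyperparameters disclose to a passive observer who knows no sensing matrix and sees only the network average of each EM iteration. For almost all data, the averages determine every node's whitened sensing matrix and measurements up to rotations, column signs and node labels. They therefore reveal the magnitude of every coefficient of every local estimate. For $m\ge2$ and $n>Lm(m+1)(Lm+1)$, we prove that $Lm+1$ iterations suffice and that $Lm-1$ do not. For every $n\ge m$, the number of iterations needed to leave finitely many candidates lies between $Lm/2$ and $2Lm$. For large $n$, we also give a polynomial time reconstruction algorithm, and show that $m+1$ iterations observed on one node's links expose that node. All results assume exact arithmetic.

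## I. Introduction

We study a network whose nodes estimate sparse vectors with a common support, each from its own noisy linear measurements. Khanna and Murthy [1] solve this problem by running the expectation maximization (EM) iteration of M-SBL [2] inside the network, with a different sensing matrix at each node. Their algorithm, CB-DSBL, transmits neither measurements nor signal estimates. The nodes only agree on a vector $\gamma$ of prior variances, and for this reason [1] lists privacy of the local estimates among its advantages.

We ask how much of the local data the sequence of hyperparameters determines, and after how many iterations. To separate this question from weaknesses of a particular consensus protocol, we first give the observer only the successive values of $\gamma$. Every node needs these values for its E-step, so they are disclosed even by a perfectly secure averaging protocol.

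One might expect them to reveal little. Each value is an average over all nodes of posterior second moments, computed with matrices that the observer does not know. Indeed, if the nodes share one sensing matrix and one noise level, as in [2], the iterates depend on the measurements $y_j$ only through $\sum_jy_jy_j^\top$. We show that with the distinct matrices of [1], the contributions of the nodes can be separated completely.

### A. Related Work

Li et al. [3] showed that the local statistics of federated EM for Gaussian mixtures reveal the data, and proposed secure averaging as a remedy. Our main results hold after that remedy has been applied.

Attacks that separate the users of secure aggregation often rely on an asymmetry among them. Examples are participation that changes between rounds [4], a server that sends inconsistent models [5], and colluding nodes that see different neighborhood sums [6]. The closest observer model to ours is that of Marchand et al. [7], in which the observer is passive and sees only global aggregates. For neural networks with a fully connected ReLU first layer, they use a data prior to recover a portion of the samples and group them by client. We know of no earlier reconstruction theorem, or iteration threshold, for sparse Bayesian learning. Table I summarizes the comparison.

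**Table I. Reconstruction from shared iterates**

| Work | Observation | Additional resource | Recovered |
|---|---|---|---|
| [3] | Local EM statistics | None | Local data |
| [4] | Global sums | Varying participation | Local updates |
| [5] | Global sums | Malicious server | A target's update |
| [6] | Neighborhood sums | Collusion | Local updates |
| [7] | Global sums | Data prior | Some samples, grouped |
| This work | Global sums | None | All data up to symmetry |

Two lines of work supply tools. Király and Ehler [8] use algebraic geometry to identify a generic signal from generic quadratic measurements, and Lemma 3(b) below is a statement of that type. Their quadratic forms are known, whereas ours are unknown and depend on the signals. Our algorithm finds coordinates on a Veronese variety through the Lie algebra of its symmetries, a method due to de Graaf et al. [9].

General identifiability bounds such as Sontag's [10] require independently chosen generic experiments. Here there is one trajectory, and the data themselves choose it.

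### B. Contributions

1. We identify exactly what the hyperparameters reveal. For large $n$, we locate the time of complete disclosure to within one iteration (Theorem 1).
2. For every $n\ge m$, we show that $\Theta(Lm)$ iterations are necessary and sufficient to leave finitely many candidates, and that polynomially many leave one (Theorem 2).
3. We give a passive reconstruction algorithm that uses $O(Lm^2)$ iterations and runs in polynomial time (Theorem 3).
4. We extend the analysis to CB-DSBL with finitely many ADMM steps per M-step, on any network (Theorem 4).

Section II sets up the model, and Section III states the identifiability results. Section IV presents the algorithm and treats inexact consensus. Section V concludes. The longer proofs are in the Appendix.

*Notation:* $v(i)$ is the $i$th entry of $v$. Powers and quotients of vectors are taken entrywise, and $\Gamma=\operatorname{diag}(\gamma)$. Transposes involve no conjugation. Throughout, $n\ge m$ and
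$$N=Lm,\qquad p=\frac{Lm(m+1)}2,\qquad d=m(n+1)-\frac{m(m-1)}2 .$$

## II. System and Observer Model

Node $j$ holds $\Phi_j\in\mathbb R^{m\times n}$ and $y_j=\Phi_jx_j+w_j$, where $w_j\sim\mathcal N(0,\sigma_j^2I)$. The algorithm depends only on $(\Phi_j,y_j)/\sigma_j$, so we work with these whitened quantities and set $\sigma_j=1$. The *data set* is $\Theta=(\Phi_j,y_j)_{j\le L}$.

Given $\gamma$, the E-step at node $j$ computes
$$\begin{aligned}C_j&=I+\Phi_j\Gamma\Phi_j^\top, &\Sigma_j&=\Gamma-\Gamma\Phi_j^\top C_j^{-1}\Phi_j\Gamma,\\ \mu_j&=\Gamma\Phi_j^\top C_j^{-1}y_j, & a_j&=\operatorname{diag}(\Sigma_j)+\mu_j^2 .\end{aligned}\tag{1}$$
The vector $\mu_j$ is the local signal estimate. With exact consensus, the M-step is
$$\gamma^{t+1}=\frac1L\sum_{j=1}^La_j(\gamma^t),\qquad \gamma^0=\gamma_0\mathbf 1,\quad\gamma_0>0. \tag{2}$$
These iterates are positive for every real data set. The observer knows $L,m,n,\gamma_0$ and sees $\gamma^1,\dots,\gamma^T$.

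Call two data sets *equivalent* if one is obtained from the other by relabeling the nodes and making substitutions
$$(\Phi_j,y_j)\mapsto(O_j\Phi_jD_j,\;O_jy_j), \tag{3}$$
where $O_j$ is orthogonal and $D_j$ is diagonal with entries $\pm1$. By (1), this substitution replaces $\mu_j$ by $D_j\mu_j$ and leaves the function $a_j$ unchanged. Equivalent data sets therefore have the same iterates.

We say that some iterates *determine* $\Theta$ if every real data set that produces them is equivalent to $\Theta$. The observer then knows the vectors $|\mu_j(\gamma)|$, up to labeling, for every $\gamma$.

Let $\mathbb F=\mathbb Q(\gamma_0,\rho)$, where $\rho$ is the ADMM parameter used in Section IV-B. Call $\Theta$ *generic* if its entries are algebraically independent over $\mathbb F$. Nongeneric data sets have Lebesgue measure zero. Thus, if the sensing matrices have a joint density, the data are generic with probability one, whatever the signals. Competing data sets are never assumed to be generic.

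We use two standard facts about rational functions of the data with coefficients in $\mathbb F$.

* **(G1)** If such a function vanishes at a generic data set, it vanishes identically.
* **(G2)** For a list of such functions, the transcendence degree over $\mathbb F$ of their values at a generic data set equals the largest rank of their Jacobian at a complex point.

## III. Identifiability from the Hyperparameters

### A. Reduction to Unknown Quadratic Forms

Let $\phi_{ji}$ be column $i$ of $\Phi_j$, and put
$$A(C,y)=C^{-1}yy^\top C^{-1}-C^{-1},\qquad C_j^t=C_j(\gamma^t),\qquad A_j^t=A(C_j^t,y_j).$$
By (1) and (2), the observer can compute the *scores*
$$g^t(i):=L\,\frac{\gamma^{t+1}(i)-\gamma^t(i)}{\gamma^t(i)^2}=\sum_{j=1}^L\phi_{ji}^\top A_j^t\phi_{ji},\qquad 0\le t<T. \tag{4}$$

Let $\mathcal V$ be the $p$-dimensional space of $L$-tuples of complex symmetric $m\times m$ matrices. For $\phi=(\phi_1,\dots,\phi_L)\in\mathbb C^N$, put $Z(\phi)=(\phi_j\phi_j^\top)_j$, and let
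$$\mathcal X=Z(\mathbb C^N)=\{Z\in\mathcal V:\operatorname{rank}Z_j\le1\text{ for all }j\}.$$
Call $\phi^{(i)}=(\phi_{1i},\dots,\phi_{Li})$ the $i$th *stacked column*. Then (4) becomes
$$(g^t(i))_{t<T}=\mathcal A\big(Z(\phi^{(i)})\big),\qquad \mathcal A(Z)=\Big(\sum_j\operatorname{tr}(A_j^tZ_j)\Big)_{t<T}. \tag{5}$$

The observer thus sees $n$ points on an unknown linear image of $\mathcal X$. Since $\dim\mathcal X=N$, a general image is a proper subvariety of $\mathbb C^T$ exactly when $T\ge N+1$. This is the source of the threshold.

### B. The Iteration Threshold

Counting dimensions gives a lower bound.

**Proposition 1.** *If $\Theta$ is generic and $nT<Ld$, then uncountably many inequivalent real data sets produce $\gamma^1,\dots,\gamma^T$.*

*Proof.* By (G1), the Jacobian of $\Theta\mapsto(\gamma^1,\dots,\gamma^T)$ has maximal, hence locally constant, rank at $\Theta$. The level set is therefore locally a manifold of dimension at least $N(n+1)-nT>Lm(m-1)/2$. Each equivalence class is a finite union of manifolds of dimension at most $Lm(m-1)/2$. ∎

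**Theorem 1.** *Let $m\ge2$ and $n>Lm(m+1)(Lm+1)$, and let $\Theta$ be generic. Then:*

1. *The iterates $\gamma^1,\dots,\gamma^{Lm+1}$ determine $\Theta$.*
2. *Uncountably many inequivalent real data sets produce $\gamma^1,\dots,\gamma^{Lm-1}$. If $m=2$, the same holds for $\gamma^1,\dots,\gamma^{Lm}$.*

*Proof.* See Appendix C. ∎

Complete disclosure thus takes about one iteration per measurement in the network. If the observer also knows $\Phi_j$, then (3) forces $D_j=\pm I$, because $\Phi_j^\top\Phi_j$ has no zero entry. In that case it learns $y_j$ and the whole local estimate up to one global sign.

If $\Phi_j$ is secret, the signs are protected. Suppose that it has i.i.d. zero mean Gaussian entries, independent of everything else. The substitution $(\Phi_j,x_j)\mapsto(\Phi_jD_j,D_jx_j)$ shows that the law of the iterates depends on $x_j$ only through $|x_j|$.

### C. Arbitrary Signal Dimension

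The next result needs no lower bound on $n$ beyond $n\ge m$.

**Theorem 2.** *Let $n\ge m\ge1$, and let $\Theta$ be generic. Then:*

1. *If $T\le Lm/2$, uncountably many classes of real data sets produce $\gamma^1,\dots,\gamma^T$.*
2. *Only finitely many classes produce $\gamma^1,\dots,\gamma^{2Lm}$.*
3. *For every sufficiently large $t$, the $2Lm+2$ iterates $\gamma^1,\dots,\gamma^{2Lm},\gamma^t,\gamma^{t+1}$ determine $\Theta$.*
4. *The iterates $\gamma^1,\dots,\gamma^T$ determine $\Theta$ if $T\ge2Lm+Lm(n+1)\log_2(4Lm)$.*

*Proof.* See Appendix F. ∎

## IV. Reconstruction of the Local Data

### A. Algorithm Development

After $p$ iterations, the map $\mathcal A$ in (5) is invertible. The observed points then lie on a linear copy of $\mathcal X$, which is cut out by quadrics. The symmetries of these quadrics separate the nodes and give each sensing matrix up to an invertible left factor. The noise covariance then fixes that factor up to rotation. Algorithm 1 carries out these steps.

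---

**Algorithm 1: Reconstruction from the hyperparameters**

*Input:* $\gamma^0,\dots,\gamma^T$, with $T=p+m+1$.

1. Compute the scores (4), and put $g_i=(g^t(i))_{t<p}\in\mathbb R^p$. Find the space $\mathcal Q$ of symmetric matrices $Q$ with $g_i^\top Qg_i=0$ for all $i$.
2. Find a real basis of $\mathfrak g=\{M:QM+M^\top Q\in\mathcal Q\text{ for all }Q\in\mathcal Q\}$. Draw $M\in\mathfrak g$ with independent Gaussian coefficients, and diagonalize it over $\mathbb C$.
3. Call an eigenvalue *extreme* if it is not the midpoint of two others. Group two extreme eigenvalues together when their midpoint is an eigenvalue. Label group $j$ as $\theta_{j1},\dots,\theta_{jm}$.
4. For $a\le b$, let $e_{jab}$ be the component of $g_1$ in the eigenspace of $(\theta_{ja}+\theta_{jb})/2$. Define symmetric matrices $\tilde Z_{ji}$ by $g_i=\sum_j\sum_{a\le b}\tilde Z_{ji}(a,b)\,e_{jab}$.
5. For each $t<T$, solve $g^t(i)=\sum_j\operatorname{tr}(\tilde A_j^t\tilde Z_{ji})$, $i\le n$, for symmetric $\tilde A_j^t$. Put $P_j^t=\sum_i\gamma^t(i)\tilde Z_{ji}$.

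Perform the remaining steps for each $j$, whose index we omit.

6. Let $w$ range over a basis of the solutions of $\sum_tw_t=0$ and $\sum_tw_t\tilde A^t=0$. Find the symmetric matrix $R$ that solves the linear equations
$$\sum_tw_t\big(R\tilde A^tP^t+P^t\tilde A^tR+P^t\tilde A^tP^t+P^t\big)=0 .$$
7. Factor $\tilde Z_i=\tilde\phi_i\tilde\phi_i^\top$ and $(R+P^0)\tilde A^0(R+P^0)+R+P^0=\tilde y\tilde y^\top$. Put $W=[\tilde\phi_1,\dots,\tilde\phi_n,\tilde y]$. Output a real $m\times(n+1)$ matrix $[\Phi',y']$ with Gram matrix $W^\top R^{-1}W$.

---

**Theorem 3.** *Let $m\ge2$ and $n\ge2p(p+m+1)$, and let $\Theta$ be generic. With probability one, Algorithm 1 returns a data set equivalent to $\Theta$.*

*Proof.* See Appendix G. ∎

The algorithm uses one $p\times p$ eigendecomposition, and a number of arithmetic operations and square roots that is polynomial in $n$, $L$ and $m$.

### B. CB-DSBL with Finitely Many ADMM Steps

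In [1], node $j$ keeps its own vector $\gamma_j$ and communicates with a set $\mathcal B_j$ of bridge nodes. Bridge $b$ serves a set $\mathcal N_b$ of nodes. After computing $a_j^t=a_j(\gamma_j^t)$, the network repeats the following updates $r_{\max}$ times:
$$\begin{aligned}\gamma_j&\leftarrow\frac{2a_j^t+\sum_{b\in\mathcal B_j}(\rho\gamma_b-\lambda_j^b)}{2+\rho|\mathcal B_j|},\\ \gamma_b&\leftarrow\frac1{|\mathcal N_b|}\sum_{l\in\mathcal N_b}\gamma_l,\qquad \lambda_j^b\leftarrow\lambda_j^b+\rho(\gamma_j-\gamma_b).\end{aligned}\tag{6}$$
Initially $\gamma_j=\gamma_0\mathbf 1$ and $\gamma_b=\lambda_j^b=0$. All variables carry over between M-steps.

Let $\alpha_j$ be the coefficient of $a_j^t$ in $\gamma_j^{t+1}$. For $r_{\max}=1$ and $r_{\max}=2$ it equals, respectively,
$$\frac2{2+\rho|\mathcal B_j|}\qquad\text{and}\qquad\frac{4\big(1+\rho\sum_{b\in\mathcal B_j}|\mathcal N_b|^{-1}\big)}{(2+\rho|\mathcal B_j|)^2},$$
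and both are positive. For any $r_{\max}$, it is a rational function of $\rho$ that equals $1$ at $\rho=0$. It therefore vanishes for at most finitely many $\rho$.

**Theorem 4.** *Let $m\ge2$, $n>m(m+1)^2$ and $\alpha_j\ne0$, and let $\Theta$ be generic. The messages $\gamma_j$ and $\gamma_b$, $b\in\mathcal B_j$, of the first $m+1$ EM iterations determine $(\Phi_j,y_j)$ up to (3).*

*Proof.* See Appendix H. ∎

Neither bound depends on the size of the network. If node $j$ has a single bridge, that bridge sees all these messages by following the protocol.

### C. Scope of the Results

The theorems concern exact iterates. We prove no bound on the sensitivity of the reconstruction to rounding or added noise, and it may be badly conditioned. Structured sensing matrices, including those with exactly normalized columns, are not generic and are not covered. The lower bounds concern complete recovery without side information, so they do not exclude earlier partial leakage.

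## V. Conclusions

For generic data, the hyperparameters of CB-DSBL determine everything except rotations, column signs and node labels. Secure averaging does not change this. For large $n$, complete disclosure occurs at iteration $Lm$ or $Lm+1$, and it occurs at $Lm+1$ when $m=2$. We have not decided the case $T=Lm$ for $m\ge3$. For small $n$, it remains open whether the first $O(Lm)$ iterates give uniqueness as well as a finite list.

## Appendix

### A. Genericity of the Quadratic Forms

**Lemma 1.** *Let $\Theta$ be generic and $n\ge2pT$. The entries of all $y_j$ and the upper triangular entries of all $C_j^t$, $t<T$, are algebraically independent over $\mathbb F$. The $pT$ coefficients of $\mathcal A$ are also algebraically independent over $\mathbb F$.*

*Proof.* By (G2), it suffices to find one complex data set at which the relevant Jacobians are onto. Take all $y_j=0$. For $C=(C_j^t)\in\mathcal V^T$ with invertible blocks, define
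$$h_0=\gamma_0,\qquad h_{t+1}=h_t-\frac{h_t^2}L\sum_j\phi_j^\top(C_j^t)^{-1}\phi_j,\qquad f(\phi;C)=\big(h_tZ(\phi)\big)_{t<T}.$$
Let $\mathbf I\in\mathcal V^T$ have identity blocks. By (4), the covariances generated by the data are characterized by
$$C=\mathbf I+\sum_{i=1}^nf(\phi^{(i)};C). \tag{7}$$
Block $t$ on the right depends only on the blocks of $C$ before $t$.

At $C=\mathbf I$, $h_t$ is a polynomial of degree $2^t-1$ in $\phi^\top\phi$. These degrees are distinct, so the $pT$ coordinates of $f(\cdot\,;\mathbf I)$ are linearly independent polynomials. They also vanish at $0$. Hence no nonzero linear functional annihilates the range of $d_\phi f$ for every $\phi$, and there are $pT$ points at which these ranges together span $\mathcal V^T$.

The sum of $pT$ copies of $f(\cdot\,;\mathbf I)$ therefore has a surjective differential on a nonempty Zariski open set. The image of that set contains a nonempty Zariski open set $U$. Pick $w\in U\cap(-U)$. Choose $pT$ columns at which the sum is $w$ and its differential is onto, choose $pT$ more at which the sum is $-w$, and set the other columns to zero.

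Then $C=\mathbf I$ solves (7). Differentiation gives
$$(\mathrm{Id}-J)\,dC=\sum_id_\phi f(\phi^{(i)};\mathbf I)\,d\phi^{(i)},$$
with $J$ strictly block lower triangular. So $\Phi\mapsto C$ has a surjective differential, and hence so does $(\Phi,y)\mapsto(C,y)$. The same holds for $\Phi\mapsto\mathcal A$, since $A_j^t=-(C_j^t)^{-1}$ when $y_j=0$. ∎

**Lemma 2.** *Let $\Theta$ be generic, and let $\mathbb K\subset\mathbb C$ be a field of transcendence degree at most $s$ over $\mathbb F$. There are at least $n-s$ stacked columns whose entries are jointly algebraically independent over $\mathbb K$.*

*Proof.* The $nN$ matrix entries have transcendence degree at least $nN-s$ over $\mathbb K$. A transcendence basis chosen among them omits at most $s$ entries. ∎

### B. Two Rigidity Lemmas

**Lemma 3.** *Let $m\ge2$, and let $\mathcal A:\mathcal V\to\mathbb C^{N+1}$ be linear with coefficients algebraically independent over $\mathbb F$.*

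*(a) The invertible linear maps of $\mathcal V$ that preserve $\mathcal X$ are the maps $\Lambda(Z)=(B_jZ_{\pi(j)}B_j^\top)_j$, where $\pi$ is a permutation and $B_j\in GL_m(\mathbb C)$.*

*(b) If the entries of $\phi$ are algebraically independent over $\mathbb F(\mathcal A)$, then $Z(\phi)$ is the only point of $\mathcal X$ with image $\mathcal A(Z(\phi))$.*

*(c) If $\mathcal A':\mathcal V\to\mathbb C^{N+1}$ is linear and $\mathcal A(\mathcal X)$ lies in the Zariski closure of $\mathcal A'(\mathcal X)$, then $\mathcal A'=\mathcal A\Lambda$ for some $\Lambda$ as in (a).*

*Proof.* (a) The displayed maps preserve $\mathcal X$. Conversely, for $m\ge2$ the cone of symmetric matrices of rank at most one is singular exactly at $0$. The components of the singular locus of $\mathcal X$ are therefore the sets $\mathcal X\cap\{Z_j=0\}$. A linear automorphism permutes their spans $\{Z_j=0\}$. Intersecting all but one of these spans shows that it permutes the blocks of $\mathcal V$.

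On each block it induces an automorphism of $\mathbb P^{m-1}$, which is given by a matrix $B$ [11, Example II.7.1.1]. After $Z\mapsto BZB^\top$ is undone, every rank one matrix is an eigenvector. The cone is irreducible and spans the block, so the remaining map is a scalar. Absorb its square root into $B$.

For (b) and (c), let $\mathcal R$ be the coordinate ring of $\mathcal X$. It is the ring of polynomials in $\phi$ that are invariant under each sign change $\phi_j\mapsto-\phi_j$. Hence it is an integrally closed domain of dimension $N$. It is graded and generated by $\mathcal R_1=\mathcal V^*$. Let $\mathcal S\subset\mathcal R$ be the subalgebra generated by the components of $\mathcal A$.

By Noether normalization, $\mathcal R$ is integral over the algebra generated by $N$ general linear forms. By the primitive element theorem, one more general linear form generates its fraction field. So for some $\mathcal A$ with coefficients algebraically independent over $\mathbb Q$,
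$$\mathcal R\text{ is integral over }\mathcal S,\qquad\operatorname{Frac}\mathcal S=\operatorname{Frac}\mathcal R. \tag{8}$$
All such maps are conjugate under automorphisms of $\mathbb C$, and $\mathcal X$ is defined over $\mathbb Q$. Thus (8) holds for our $\mathcal A$.

(b) By (8), each coordinate $z$ of $\mathcal V$ satisfies an identity $P(\mathcal A)z=Q(\mathcal A)$ on $\mathcal X$, with $P(\mathcal A)\ne0$ in $\mathcal R$. The identity is linear in the coefficients of $P$ and $Q$, so these can be chosen in $\mathbb F(\mathcal A)$. Then $P(\mathcal A(Z(\phi)))\ne0$, and the image determines $z$.

(c) By (8), $\mathcal A(\mathcal X)$ is closed and has dimension $N$. The closure of $\mathcal A'(\mathcal X)$ is irreducible of dimension at most $N$, so the two sets are equal. The components of $\mathcal A$ and $\mathcal A'$ therefore satisfy the same polynomial relations on $\mathcal X$. Sending the former to the latter defines a degree preserving embedding $\mathcal S\to\mathcal R$.

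Extend this embedding to fraction fields. By (8) and integral closedness, it maps $\mathcal R$ into $\mathcal R$. It preserves degrees, so it maps $\mathcal R_1$ bijectively onto itself. It is thus the pullback by an invertible linear map $\Lambda$ with $\Lambda\mathcal X\subset\mathcal X$ and $\mathcal A'=\mathcal A\Lambda$. Comparing dimensions gives $\Lambda\mathcal X=\mathcal X$. ∎

**Lemma 4.** *Let $m\ge2$. Suppose that the entries of $y$ and the upper triangular entries of symmetric matrices $C^0,\dots,C^m$ are algebraically independent. If $E$ is symmetric, each $C^t+E$ is invertible, and $A(C^t+E,\tilde y)=A(C^t,y)$ for all $t$, then $E=0$ and $\tilde y=\pm y$.*

*Proof.* Put $u^t=(C^t)^{-1}y$ and $\tilde u^t=(C^t+E)^{-1}\tilde y$. Multiply the hypothesis by $C^t+E$ on the left and by $C^t$ on the right. Using $C^t\tilde u^t=\tilde y-E\tilde u^t$, we obtain
$$E+\tilde y\tilde y^\top-yy^\top=\tilde y(E\tilde u^t)^\top+(Eu^t)y^\top . \tag{9}$$
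The left side does not depend on $t$. Hence
$$E(u^t-u^0)\,y^\top=-\tilde y\,\big(E(\tilde u^t-\tilde u^0)\big)^\top .$$
By algebraic independence, the vectors $u^t-u^0$ span $\mathbb C^m$.

Suppose that $E\ne0$. The last identity shows that the range of $E$ is spanned by $\tilde y$ and contains $y$. So $\tilde y=\beta y$ and $E=\epsilon yy^\top$ with $\epsilon\ne0$. Put $c_t=y^\top u^t$. By the Sherman–Morrison formula, the hypothesis becomes
$$(1+\epsilon c_t)^2-\epsilon(1+\epsilon c_t)-\beta^2=0 .$$
This quadratic cannot have the three distinct roots $c_0,c_1,c_2$. Hence $E=0$, and (9) gives $\tilde y=\pm y$. ∎

### C. Proof of Theorem 1

We have $Ld=nN-Lm(m-3)/2$. This exceeds $n(N-1)$, and it exceeds $nN$ when $m=2$. Part 2 follows from Proposition 1.

For part 1, let $T=N+1$, so that $n>2pT$. Let $\Theta'$ be a real data set with the same first $T$ iterates, and mark its quantities with primes. By (5),
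$$\mathcal A\big(Z(\phi^{(i)})\big)=\mathcal A'\big(Z(\phi'^{(i)})\big)\qquad\text{for all }i. \tag{10}$$
Lemma 1 shows that Lemma 3 applies to $\mathcal A$.

*The quadratic forms.* The field $\mathbb K=\mathbb F(\mathcal A,\mathcal A')$ has transcendence degree at most $2pT$ over $\mathbb F$. By Lemma 2, some stacked column has entries algebraically independent over $\mathbb K$. The ideal of $\mathcal A'(\mathcal X)$ is generated by polynomials over $\mathbb K$. By (10), each of them vanishes at the image of this column, and hence on all of $\mathcal A(\mathcal X)$. Lemma 3(c) gives $\mathcal A'=\mathcal A\Lambda$.

*The columns.* Permuting the stacked columns gives another generic data set with the same $\mathcal A$. By (G2), the transcendence degree of $\mathbb F(\mathcal A,\phi^{(i)})$ is therefore independent of $i$. So every stacked column has entries algebraically independent over $\mathbb F(\mathcal A)$. Lemma 3(b) and (10) give $Z(\phi^{(i)})=\Lambda Z(\phi'^{(i)})$ for all $i$. After relabeling the nodes of $\Theta'$, there are sign matrices $D_j$ such that
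$$B_j\Phi_j'=\Phi_jD_j,\qquad A_j'^{\,t}=B_j^\top A_j^tB_j .$$
Each $B_j$ is real, because $\Phi_j$ and $\Phi_j'$ are real and have rank $m$.

*The left factors.* Put $E_j=B_jB_j^\top-I$. Then $B_jC_j'^{\,t}B_j^\top=C_j^t+E_j$, and so
$$A(C_j^t+E_j,\,B_jy_j')=B_j^{-\top}A_j'^{\,t}B_j^{-1}=A_j^t .$$
By Lemmas 1 and 4, $B_j$ is orthogonal and $B_jy_j'=\pm y_j$. If the sign is negative, replace $(B_j,D_j)$ by $(-B_j,-D_j)$. This gives (3) with $O_j=B_j^\top$. ∎

### D. The Rank of the First $2N$ Iterates

**Lemma 5.** *For generic $\Theta$, the entries of $\gamma^1,\dots,\gamma^{2N}$ have transcendence degree at least $Ld$ over $\mathbb F$.*

*Proof.* We construct data in which each row of the sensing matrices dominates two consecutive iterations.

Number the rows $r=1,\dots,N$, node by node. Take real $\psi_r\in\mathbb R^n$ and $\eta_r$ with jointly algebraically independent entries over $\mathbb F$. For large $\tau$, let row $r$ be $\tau^{2-3r}\psi_r^\top$, with measurement $\tau^2\eta_r$. If it is the $a$th row of its node, let $\Psi_r$ consist of the $a-1$ earlier rows $\psi_q^\top$ of that node. With $\Xi=\operatorname{diag}(\xi)$, put
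$$P_r(\xi)=\Xi-\Xi\Psi_r^\top(\Psi_r\Xi\Psi_r^\top)^{-1}\Psi_r\Xi .$$
For $\xi>0$, this matrix is positive semidefinite with range $\ker\Psi_r$. Define $\xi^0=\gamma^0$ and
$$\xi^{2r-1}=\frac1L\big(\eta_rP_r(\xi^{2r-2})\psi_r\big)^2,\qquad \xi^{2r}=\frac1L\left(\frac{\eta_rP_r(\xi^{2r-1})\psi_r}{1+\psi_r^\top P_r(\xi^{2r-1})\psi_r}\right)^2. \tag{11}$$

*Positivity.* Assume $\xi^{2r-2}>0$. It suffices to show that entry $i$ of each vector in (11) is not identically zero in $(\psi_r,\eta_r)$. Choose $h\in\ker\Psi_r$ with exactly $a$ nonzero entries, including $h(i)$. Take $\psi_r=h/\xi^{2r-2}$ and $\eta_r=1$. Then $\xi^{2r-1}=h^2/L$. The matrix $P_r(\xi^{2r-1})$ is defined and is a positive multiple of $hh^\top$, and $h^\top\psi_r>0$. Both $i$th entries are therefore nonzero.

*The limit.* Put $s_{2r}=3r$ and $s_{2r-1}=3r-2$. We show by induction that $\tilde\gamma^t:=\tau^{-2s_t}\gamma^t\to\xi^t$ as $\tau\to\infty$.

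At step $t$, put $k_q=s_t+2-3q$. Since $\mu_j=\Sigma_j\Phi_j^\top y_j$, the Sherman–Morrison formula shows that row $q$ contributes
$$\tau^{s_t+2}\,\frac{\tau^{k_q}\eta_qS_q\psi_q}{1+\tau^{2k_q}\psi_q^\top S_q\psi_q},\qquad S_q=\Big((\tilde\Gamma^t)^{-1}+\sum_{q'\ne q}\tau^{2k_{q'}}\psi_{q'}\psi_{q'}^\top\Big)^{-1}, \tag{12}$$
to the estimate of its node. Here $q'$ runs over the other rows of that node.

We have $S_q\preceq\tilde\Gamma^t$. Choose $v$ orthogonal to those other rows with $v^\top\psi_q=1$. The Cauchy–Schwarz inequality gives $\psi_q^\top S_q\psi_q\ge1/(v^\top(\tilde\Gamma^t)^{-1}v)$. Hence (12) is $O(\tau^{s_t+2-|k_q|})$.

If $t=2r-2$, then $k_r=-1$ and all other $|k_q|$ are at least $2$. If $t=2r-1$, then $k_r=0$ and all other $|k_q|$ are at least $3$. In both cases only row $r$ survives division by $\tau^{s_{t+1}}$. Earlier rows have $k_q>0$ and later rows have $k_q<0$, so $S_r\to P_r(\xi^t)$. Finally, $\operatorname{diag}(\Sigma_j)\le\gamma^t=o(\tau^{2s_{t+1}})$. This proves the claimed limit.

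*The rank.* The pair $(\xi^{2r-1},\xi^{2r})$ depends only on rows up to $r$, so the Jacobian of (11) is block triangular. The derivative of $\xi^{2r-1}$ in $\psi_r$ has rank $n-a+1$. The variation $(\psi_r,\eta_r)\mapsto(c\psi_r,\eta_r/c)$ fixes $\xi^{2r-1}$ and changes $\xi^{2r}$ to first order. Diagonal block $r$ thus has rank at least $n-a+2$, and the total rank is at least
$$L\sum_{a=1}^m(n-a+2)=Ld .$$

So some $Ld$ entries of the $\xi^t$ are algebraically independent over $\mathbb F$. Suppose that the corresponding entries of the $\gamma^t$ satisfied a nonzero polynomial relation at generic data. By (G1), it would hold for all real data. Substitute $\gamma^t=\tau^{2s_t}\tilde\gamma^t$, divide by the highest power of $\tau$, and let $\tau\to\infty$. This gives a nonzero relation among those entries of the $\xi^t$, a contradiction. ∎

### E. The Score Function and the Orbit

Write $g_\Theta(\gamma)$ for the right side of (4), regarded as a rational vector function of $\gamma$.

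**Lemma 6.** *If $\Theta$ is generic, $\Theta'$ is real and $g_{\Theta'}=g_\Theta$, then $\Theta'$ is equivalent to $\Theta$.*

*Proof.* Put $G_j=\Phi_j^\top\Phi_j$ and $v_j=\Phi_j^\top y_j$. Let $\gamma(l)=1/\zeta$, and let the other entries of $\gamma$ be zero. Up to a constant in $\zeta$, entry $i$ of $g_\Theta$ is
$$\sum_j\left[\frac{G_j(i,l)^2v_j(l)^2}{(\zeta+G_j(l,l))^2}+\frac{G_j(i,l)^2-2v_j(i)v_j(l)G_j(i,l)}{\zeta+G_j(l,l)}\right].$$
For $i=l$, there are $L$ distinct double poles. Each node of $\Theta'$ supplies at most one pole, so the poles match the nodes of the two data sets bijectively.

For matched nodes, comparing coefficients shows in turn that
$$v(l)^2,\qquad G(i,l)^2,\qquad v(i)v(l)G(i,l),\qquad v(i)^2$$
agree for all $i$. Here we use that no entry of $G_j$ or $v_j$ is zero. The numbers $v_j(1)^2$ are distinct, so the matching does not depend on $l$.

Thus $v_j'=D_jv_j$ and $G_j'=D_jG_jD_j$ for sign matrices $D_j$. The second identity gives $\Phi_j'=O_j\Phi_jD_j$ with $O_j$ orthogonal. Since $\Phi_j$ has rank $m$, the first gives $y_j'=O_jy_j$. ∎

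**Lemma 7.** *For generic $\Theta$, a nonzero complex polynomial in $\gamma$ vanishes at $\gamma^t$ for only finitely many $t$.*

*Proof.* Fix a degree $\delta$ and any $\binom{n+\delta}{n}$ distinct indices $t$. It suffices to show that $\det[(\gamma^t)^\omega]\ne0$, where $\omega$ runs over the multi-indices of degree at most $\delta$. By (G1), it is enough that this determinant is not identically zero in the data.

Give one node a row $\epsilon\beta^\top$ with measurement $1/\epsilon$, and set all other data to zero. As $\epsilon\to0$, the recursion becomes $\gamma^{t+1}=\gamma^t+\beta^2(\gamma^t)^2/L$. Then $\gamma^t(i)$ is a polynomial of degree $2^t-1$ in $\beta(i)^2$.

Set $\beta(i)^2=z^{(\delta+1)^{i-1}}$. Entry $(t,\omega)$ of the matrix has degree $(2^t-1)\sum_i\omega_i(\delta+1)^{i-1}$ in $z$. The first factor is distinct across rows, and the second is distinct across columns. By the strict rearrangement inequality, exactly one term of the determinant has the highest degree. ∎

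### F. Proof of Theorem 2

*Part 1.* Since $m\le n$, we have $Ld>nN/2$. Apply Proposition 1.

*Part 2.* Put $\mathbb K_T=\mathbb F(\gamma^1,\dots,\gamma^T)$. Let $\mathbb G$ be the field generated over $\mathbb F$ by the Gram matrices of the $[\Phi_j,y_j]$. Symmetric matrices of size $n+1$ and rank $m$ form a variety of dimension $d$, so $\mathbb G$ has transcendence degree $Ld$. It contains every $\mathbb K_T$, because $\Sigma_j=(\Gamma^{-1}+G_j)^{-1}$ and $\mu_j=\Sigma_jv_j$. By Lemma 5, $\mathbb G$ is algebraic over $\mathbb K_{2N}$.

Each Gram entry therefore solves a polynomial equation whose coefficients are polynomials in $\gamma^1,\dots,\gamma^{2N}$, not all zero at $\Theta$. By (G1), this equation holds for every real data set. So the given iterates allow only finitely many Gram matrices. A Gram matrix determines the real matrix $[\Phi_j',y_j']$ up to an orthogonal left factor.

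*Part 3.* Consider one of the finitely many wrong classes in part 2. By Lemma 6, its score function differs from $g_\Theta$. By Lemma 7, the two agree at $\gamma^t$ for only finitely many $t$. For large $t$, the pair $\gamma^t,\gamma^{t+1}$ therefore excludes every wrong class.

*Part 4.* We first show that $\mathbb K_{T+1}=\mathbb K_T$ implies $\mathbb K_{T+2}=\mathbb K_{T+1}$. Let $\hat\Theta$ have sensing matrices $\Phi_j(\Gamma^1/\gamma_0)^{1/2}$ and the same measurements. By (4), its iterates are $\hat\gamma^t=\gamma_0\gamma^{t+1}/\gamma^1$.

If $\mathbb K_{T+1}=\mathbb K_T$, then for each $i$ an identity
$$P(\gamma^1,\dots,\gamma^T)\,\gamma^{T+1}(i)=Q(\gamma^1,\dots,\gamma^T)$$
holds for all real data, with $P$ not identically zero as a function of the data. The map $\Theta\mapsto\hat\Theta$ has differential equal to the identity at $0$, so its image contains an open set. Hence $P(\hat\gamma^1,\dots,\hat\gamma^T)$ is a nonzero rational function of $\Theta$. Applying the identity to $\hat\Theta$ and using (G1) gives $\gamma^{T+2}(i)\in\mathbb K_{T+1}$.

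Next we bound the degree of $\mathbb K_\infty=\bigcup_T\mathbb K_T$ over $\mathbb K_{2N}$. This field lies in the algebraic closure of $\mathbb K_{2N}$ in $\mathbb F(\Theta)$. The degree of that closure is the number of irreducible components, over $\mathbb C$, of the generic fiber of $\Theta\mapsto(\gamma^1,\dots,\gamma^{2N})$.

The fiber is defined by $g_{\Theta'}(\gamma^t)=g^t$ and $\det C_j'(\gamma^t)\ne0$ for $t<2N$. Multiplying by $\prod_j\det C_j'(\gamma^t)^2$ gives equations of degree at most $4N$ in $N(n+1)$ unknowns. By Bézout's inequality [12, Prop. 2.3], equations of degree at most $\delta$ in $k$ unknowns define a set with at most $\delta^k$ irreducible components. Therefore
$$[\mathbb K_\infty:\mathbb K_{2N}]\le(4N)^{N(n+1)}.$$

The degree $[\mathbb K_T:\mathbb K_{2N}]$ at least doubles at each step until the chain becomes constant. So $\mathbb K_T=\mathbb K_\infty$ for the stated $T$. Every later iterate is then a rational function of the first $T$, with a denominator that does not vanish at the observed values. By (G1), a real data set that shares the first $T$ iterates shares all of them. Part 3 completes the proof. ∎

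### G. Proof of Theorem 3

Let $\mathcal A$ denote the map (5) for the first $p$ iterations. It is invertible by Lemma 1.

*Step 1.* By Lemma 2, at least $n-p^2\ge p(p+1)/2$ stacked columns are jointly algebraically independent over $\mathbb F(\mathcal A)$. Impose their conditions on $Q$ one at a time. Each lowers the dimension of the solution space, unless all remaining quadrics vanish on $\mathcal A(\mathcal X)$. So $\mathcal Q$ is the space of all quadrics that vanish on $\mathcal A(\mathcal X)$.

*Step 2.* The space $\mathfrak g$ is the Lie algebra of the group that preserves $\mathcal Q$. Since $\mathcal X$ is cut out by $2\times2$ minors, this group consists of the linear automorphisms of $\mathcal A(\mathcal X)$. By Lemma 3(a),
$$\mathcal A^{-1}M\mathcal A:\;Z\mapsto(H_jZ_j+Z_jH_j^\top)_j ,$$
where the real matrices $H_j$ have a joint density. With probability one, their eigenvalues $\nu_{ja}$ are linearly independent over $\mathbb Q$, and $\phi_{j1}$ has no zero coordinate in an eigenbasis of $H_j$.

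*Steps 3 and 4.* The eigenvalues of $M$ are the distinct numbers $\nu_{ja}+\nu_{jb}$, $a\le b$. By linear independence, the extreme ones are the $2\nu_{ja}$, and the groups are exactly the nodes. Let $c_{ji}$ be the coordinate vector of $\phi_{ji}$ in the eigenbasis of $H_j$. Then
$$\tilde Z_{ji}(a,b)=\frac{c_{ji}(a)\,c_{ji}(b)}{c_{j1}(a)\,c_{j1}(b)} .$$
Thus $\tilde Z_{ji}=B_j\phi_{ji}\phi_{ji}^\top B_j^\top$ for an invertible $B_j$ that does not depend on $i$.

*Step 5.* The points $Z(\phi^{(i)})$ span $\mathcal V$, so the solution is unique. Omitting $j$, we have $\tilde A^t=B^{-\top}A^tB^{-1}$ and $P^t=B(C^t-I)B^\top$.

*Step 6.* Since $C^tA^tC^t+C^t=yy^\top$, the matrix $R=BB^\top$ satisfies
$$(R+P^t)\tilde A^t(R+P^t)+R+P^t=Byy^\top B^\top . \tag{13}$$
Summing with weights $w_t$ shows that it solves the linear system.

Suppose that $R+BEB^\top$ is another solution. Put $u^t=(C^t)^{-1}y$ and $\bar u=\sum_tw_tu^t$. Because $A^tC^t=u^ty^\top-I$, subtracting the two systems gives $E\bar uy^\top+y(E\bar u)^\top=0$. Hence $E\bar u=0$.

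It remains to show that $\bar u$ can be any vector. As functions of a symmetric matrix $K=C^{-1}$, the constant $1$, the upper triangular entries of $Kyy^\top K-K$ and the entries of $Ky$ are linearly independent. Indeed, the quadratic part of a relation is $(Ky)^\top S(Ky)$ for a symmetric $S$. Since $Ky$ is arbitrary, this forces $S=0$, and then the other coefficients vanish.

We have $T\ge1+m(m+1)/2+m$, so by Lemma 1 the vectors $(1,A^t,u^t)$ span their ambient space. Every vector $(0,0,\bar u)$ is therefore attained, and $E=0$.

*Step 7.* By (13), $W=B[\Phi D,\pm y]$ for a sign matrix $D$. Hence $W^\top R^{-1}W$ is the Gram matrix of $[\Phi D,\pm y]$. Any real factor of it with $m$ rows is related to $(\Phi,y)$ by (3). ∎

### H. Proof of Theorem 4

From the messages, the observer computes the multipliers $\lambda_j^b$ by (6). The first update in (6) then gives $a_j^t$. So it knows $\gamma_j^t$ and $a_j^t$ for $0\le t\le m$. All iterates are rational functions of the data that are defined at $\Theta=0$, and hence at generic data.

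We check Lemma 1 for the single node $j$, with $C_j^t=C_j(\gamma_j^t)$ and with $m(m+1)/2$ in place of $p$. In its proof, set the data of all other nodes to zero. Those nodes then have $a_l^t=\gamma_l^t$. Since (6) is linear and acts entrywise,
$$\gamma_j^{t+1}(i)=\alpha_ja_j^t(i)+\big(\text{an affine function of }a_j^0(i),\dots,a_j^{t-1}(i)\big),$$
with coefficients that do not depend on $i$ or on the data. Define $h_t$ by this recursion, with $a_j^t(i)$ replaced by $h_t-h_t^2\,\phi^\top(C^t)^{-1}\phi$. Because $\alpha_j\ne0$, at $C=\mathbf I$ the polynomial $h_t$ again has degree $2^t-1$ in $\phi^\top\phi$. The rest of that proof is unchanged.

No entry of $\gamma_j^t$ is zero. Otherwise, by (G1) and symmetry in the columns, all its entries would be zero. This would give $C_j^t=I$, contrary to the algebraic independence just proved. The observer can therefore compute
$$\frac{a_j^t(i)-\gamma_j^t(i)}{\gamma_j^t(i)^2}=\phi_{ji}^\top A_j^t\phi_{ji},\qquad0\le t\le m .$$

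This is (4) for one node. Appendix C uses the recursion only through this identity, Lemma 1, and the invariance of $\mathcal A$ under simultaneous permutation of the columns at all nodes. It therefore applies with $L=1$ and $T=m+1$, for which $2pT=m(m+1)^2$. ∎
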